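# How Much Balancing Does It Take to Remove Bad Local Minima?

Claude

*Autonomous unpublished manuscript*

## Abstract

Requiring every cluster to hold at least $m$ points is believed to steer clustering away from poor local minima. We ask how large $m$ must be to remove all of them. Consider $k\ge 3$ classes of sizes $n_1\le\dots\le n_k$ and total size $N$. Let $m\le n_1$, and let points be assigned to $k$ representatives optimally under the size constraint. When each class is concentrated at one point, there is a sharp threshold
$$m^*=\frac{N-n_1-n_2}{k-2+\theta}.$$
Above it, the true clustering is the only local minimum for every placement of the classes. Below it, some placement has a non-global local minimum. This holds for the cosine distance and every Bregman divergence, with $\theta$ depending only on the distance. It equals $1/2$ for Euclidean and spherical kmeans, $1/e$ for the KL divergence and $0$ for the Itakura–Saito divergence. For Euclidean kmeans, the same threshold governs classes with spread. In particular, above it every local minimum for a mixture of log-concave classes lies close to the class means, with a bound independent of the dimension and of the positions of the means.

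## 1 Introduction

Size constraints usually enter a clustering problem because an application needs them. Banerjee and Ghosh [2] developed a scalable framework that guarantees $m=bN/k$ points per cluster, where $b\le1$ is the *balancing fraction*. Their constrained solutions were sometimes better than the unconstrained ones, and they suggested that balancing acts as a regularizer against poor local minima. This raises a quantitative question: how large must $b$ be before the poor local minima are gone?

Much is known about $b=0$. With three or more well-separated classes, both the Gaussian mixture likelihood [7] and the kmeans objective [15] have bad local optima. Qian, Zhang and Chen [15] showed, under separation conditions, that those of kmeans are essentially of one type. Several representatives share one class, while another representative covers several classes.

There are also results for the opposite extreme, where the cluster masses are prescribed exactly. The closest to ours is due to Luo and Mixon [9]. For equal classes and $b=1$, they show that the kmeans objective, averaged over the noise with the assignment held fixed, has no spurious local minima. Up to a constant, this is the objective for classes concentrated at their means. Mena et al. [13] and Mena [12] show that an entropic version with prescribed weights avoids certain bad optima of the likelihood. Mérigot et al. [14] bound the error of Lloyd steps with equal masses. To our knowledge, the range $0<b<1$ has not been analyzed.

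For equal classes, counting suggests an answer. If $b>1-1/(k-1)$, no group of at most $k-2$ classes can support an extra cluster, so the familiar bad configurations are infeasible. This answer is wrong. The constraint creates local minima of its own, in which a cluster is stranded between two groups of classes. For Euclidean kmeans, the correct threshold is
$$b^*=1-\frac1{2k-3}.$$
Just below it, a local minimum can misclassify a fraction $1/4-O(1/k)$ of the data.

In this paper, we find the threshold for arbitrary class sizes, and for the cosine distance and all Bregman divergences, when the classes are concentrated at points and the true clustering is feasible. For the squared Euclidean distance, we then extend the result to classes with spread.

Section 2 states the results. Sections 3 and 4 develop the combinatorial and geometric ingredients, and section 5 combines them. Section 6 treats classes with spread, and section 7 discusses the scope of the results.

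## 2 Overview

The distance $d$ is one of the following:

- a Bregman divergence $d(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$, where $\phi$ is differentiable and strictly convex on a relatively open convex set of positive dimension;
- the cosine distance $1-\langle x,y\rangle$ on a unit sphere of positive dimension.

The *representative* of a weighted set is its mean in the first case [3], and its normalized mean, if nonzero, in the second.

There are $k\ge3$ classes. Class $j$ has distribution $P_j$ and size $n_j$, and $N=\sum_j n_j$. We assume throughout that
$$0<m\le n_1\le\dots\le n_k,$$
so that the true clustering is feasible. An *assignment* $\pi$ splits each measure $n_jP_j$ into parts $\pi_{j1},\dots,\pi_{jk}$, one per cluster. It is *feasible* if the matrix $M$ of the masses of these parts lies in the polytope
$$\mathcal P=\Big\{M\ge0:\ \sum_hM_{jh}=n_j\ \ \forall j,\quad \sum_jM_{jh}\ge m\ \ \forall h\Big\}.$$
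For representatives $\mu=(\mu_1,\dots,\mu_k)$, the objective is
$$F(\mu)=\min_{\pi\text{ feasible}}L(\pi,\mu),\qquad L(\pi,\mu)=\sum_{j,h}\int d(x,\mu_h)\,\pi_{jh}(dx).$$
For a finite dataset, $n_jP_j$ is the counting measure of class $j$. If $m$ is an integer, the minimum is then a minimum cost flow and is attained without splitting points [5].

The classes are *tight* if each $P_j$ is a point mass at some $a_j$. The objective then becomes
$$F_0(\mu)=\min_{M\in\mathcal P}Q(M,\mu),\qquad Q(M,\mu)=\sum_{j,h}M_{jh}\,d(a_j,\mu_h).$$

For $x\ne y$ (not antipodal, for the cosine distance), let $z_t$ be the representative of weight $1-t$ at $x$ and weight $t$ at $y$. As section 4 shows, exactly one value $t=t(x,y)$ gives $d(x,z_t)=d(y,z_t)$. Define
$$\theta=\inf_{x,y}t(x,y),\qquad m^*=\frac{N-n_1-n_2}{k-2+\theta}.$$
A *trap* is a compact ball of tuples $\mu$ on which the objective is positive and attains its minimum only in the interior.

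**Theorem 1** *Let the classes be tight.*

*(a) If $m>m^*$, then for all distinct $a_1,\dots,a_k$, the only local minima of $F_0$ are the permutations of $(a_1,\dots,a_k)$.*

*(b) If $m<m^*$, there are distinct $a_1,\dots,a_k$ for which $F_0$ has a trap, and hence a local minimum that is not global.*

Table 1 evaluates the condition for the class sizes of four datasets used in [2].

| Class sizes from | $k$ | $n_1$ | Euclidean or cosine | KL |
|---|---|---|---|---|
| similar-1000 | 3 | 1000 | 667–1000 | 732–1000 |
| classic3 | 3 | 1033 | 974–1033 | none |
| news20 | 20 | 997 | 973–997 | 980–997 |
| yahoo | 20 | 9 | none | none |

Table 1: Integers $m$ with $m^*<m\le n_1$. Only the class sizes are used.

The next two theorems concern the squared Euclidean distance, for which $\theta=1/2$. The classes have finite second moments and means $a_j$. Let $\|\cdot\|$ be the Euclidean norm on $k$-tuples, and put
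$$E=\sum_jn_j\int|x-a_j|^2P_j(dx),\qquad \gamma=(2k-3)\Big(1-\frac{m^*}{m}\Big).$$
Thus $E$ is the cost of the true clustering, and $0<\gamma\le1$ when $m>m^*$.

**Theorem 2** *Let $d$ be the squared Euclidean distance, $m>m^*$ and $\rho>12\gamma^{-1}\sqrt{E/m}$. If $F(\mu)\le F(\nu)$ whenever $\|\nu-\mu\|\le\rho$, then $F(\mu)\le E$.*

This applies to any finite dataset with any partition whose sizes satisfy $m^*<m\le n_1$. If that partition is an optimal balanced clustering, then $\mu$ is globally optimal. For log-concave classes, arbitrarily small neighborhoods suffice to locate the means.

**Theorem 3** *Let $d$ be the squared Euclidean distance and $m>m^*$. Let each $P_j$ be log-concave with covariance at most $\sigma^2I$. Then every local minimum $\mu$ of $F$ satisfies, after renumbering the clusters,*
$$\|\mu-(a_1,\dots,a_k)\|\le C\gamma^{-2}\sigma k^2\ln k,$$
*where $C$ is an absolute constant.*

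Both theorems fail for $m<m^*$, whatever finite factors replace $12\gamma^{-1}$ and $C\gamma^{-2}k^2\ln k$ (section 6.2). The argument has three steps.

**Step 1** *Extreme assignments:* Above the threshold, every vertex of $\mathcal P$ pairs clusters with classes, and the misplaced points flow along a rooted forest.

**Step 2** *Descent along the forest:* In each non-root cluster, the misplaced points are too few to pull the representative closer to themselves than to the cluster's own class. Returning them along a path lowers the cost.

**Step 3** *Adding spread:* We make the descent quantitative and compare it with the cost of moving mass within a class.

From now on we divide all sizes by $m$, so that $m=1$. Write $s_j=n_j-1\ge0$ for the *excess* of class $j$, and $s(R)=\sum_{j\in R}s_j$. With $S=s_3+\dots+s_k$, the condition $m>m^*$ reads $S<\theta$. In the Euclidean case, $\gamma=1-2S$.

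## 3 Extreme Assignments

Any $k-2$ excesses sum to at most $S$. Since $s_1\le s_2\le S$, the condition $S<1/2$ implies
$$s(R)<1\ \text{ whenever }|R|\le k-1,\qquad N<k+\tfrac32. \tag{1}$$
In particular, every column sum of every $M\in\mathcal P$ is then less than $3$. For a matrix $V$, write $\alpha_h=V_{hh}$ and $\beta_h=\sum_{j\ne h}V_{jh}$.

**Lemma 1** *Let $S<1/2$ and let $V$ be a vertex of $\mathcal P$. After renumbering the columns, there is a rooted forest on $\{1,\dots,k\}$ such that, for $j\neq h$, $V_{jh}>0$ exactly when $j$ is a child of $h$. Moreover:*

*(i) if $h$ is not a root, then $\alpha_h+\beta_h=1$ and $\beta_h\le S$;*

*(ii) if $h$ is a root, then $\alpha_h=n_h$ and $\beta_h<1$.*

**Proof:** Join row $j$ to column $h$ when $V_{jh}>0$. As usual for transportation polytopes, this graph has no cycle, and no path joins two columns whose sums exceed $1$. Otherwise $V$ could be perturbed along the cycle or path in both directions.

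Each tree has equally many rows and columns. This is clear if there is only one tree. Otherwise a tree with $r$ rows has mass less than $r+1$ by (1), so it has at most $r$ columns. Summing over the trees forces equality.

Root each tree at its column with sum above $1$, or at any column if there is none. Consider a non-root column $h$ with parent row $j$. Suppose its subtree has $i$ columns, including $h$, and row set $R$. All these columns have sum $1$, so
$$V_{jh}=i-|R|-s(R)\in(0,1].$$
By (1), this gives
$$i=|R|+1,\qquad V_{jh}=1-s(R). \tag{2}$$

Next consider a row with $c$ child columns, and let $R'$ be the set of rows in its subtree, including itself. By (2), the subtree has $|R'|-1+c\le k-1$ columns, and the row sends mass $1-c+s(R')$ to its parent. If $c\ge2$, then $|R'|\le k-2$ and this mass is negative. Hence $c\le1$.

Non-root columns therefore have distinct parent rows, and exactly one row in each tree is childless. By (2), all rows below a non-root column have children. So the childless row is adjacent to the root.

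Give the root the number of this row, and give every other column the number of its parent row. This produces the required forest. For a non-root $h$, (2) gives $\beta_h=s(R)$, where $R$ omits both $h$ and the root. Hence $\beta_h\le S$. For a root $h$, $\beta_h$ is the total excess of the other rows of its tree, which is less than $1$ by (1). ∎

## 4 The Constant $\theta$

For a Bregman divergence, the function
$$g(t)=d(y,z_t)-d(x,z_t)=\phi(y)-\phi(x)-\langle\nabla\phi(z_t),y-x\rangle$$
is continuous and strictly decreasing, with $g(0)>0>g(1)$. For the cosine distance, $d(y,z_t)-d(x,z_t)$ has the sign of $1-2t$. So $t(x,y)$ is well defined. Since $t(x,y)+t(y,x)=1$, we always have $\theta\le1/2$.

We also have
$$d(x,z_t)<d(x,y)\qquad(0<t<1). \tag{3}$$
This is clear for the cosine distance. For a Bregman divergence, the difference is $d(z_t,y)+\langle\nabla\phi(y)-\nabla\phi(z_t),z_t-x\rangle>0$.

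The representative of a weighted set is the only *local* minimizer of its total distance to a point $z$. For the cosine distance, the total is a nonconstant affine function on the sphere. For a Bregman divergence, it is a constant plus a positive multiple of $d(\bar x,z)$, where $\bar x$ is the mean [3], and (3) applies.

**Lemma 2** *Let $z$ be the representative of weight $1-\beta$ at $x$ and total weight $\beta$ at $y_1,\dots,y_r$, where $0<\beta<\theta$. Then $\max_i d(y_i,z)\ge d(x,z)$.*

**Proof:** Let $\bar y$ be the weighted mean of the $y_i$. A Bregman divergence is convex in its first argument, so the maximum is at least $d(\bar y,z)$. This is at least $d(x,z)$, because either $\bar y=x$ or $\beta<t(x,\bar y)$.

For the cosine distance, the weighted mean of $d(y_i,z)-d(x,z)$ is a positive multiple of
$$\langle x-\bar y,(1-\beta)x+\beta\bar y\rangle=(1-2\beta)(1-\langle x,\bar y\rangle)+\beta(1-|\bar y|^2)\ge0.\qquad∎$$

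**Lemma 3** *We have $\theta=1/2$ for the squared Euclidean and cosine distances, $\theta=1/e$ for the KL divergence on the open simplex, and $\theta=0$ for the Itakura–Saito divergence.*

The value $1/e$ is the bound of Majani and Rumsey [10] on capacity-achieving inputs of binary-input channels. We include a short proof.

**Proof:** In the first two cases, $t(x,y)=1/2$ for all $x,y$. For the KL divergence,
$$g(t)=\sum_i(y_i-x_i)\ln\frac{G_i}{z_{t,i}},\qquad G_i=\exp\int_0^1\ln\big(x_i+u(y_i-x_i)\big)\,du.$$
If $y_i>x_i$, superadditivity of the geometric mean gives $G_i\ge x_i+(y_i-x_i)/e=z_{1/e,i}$. If $y_i<x_i$, then $G_i\le(x_i+y_i)/2\le z_{1/e,i}$. Hence $g(1/e)\ge0$, and $\theta\ge1/e$.

Conversely, take $x_1=\delta^2$ and $y_1=\delta$, and compensate in one coordinate that stays bounded away from zero. As $\delta\to0$, $g(t)/\delta\to-\ln(et)$, which is negative for $t>1/e$.

For Itakura–Saito, it suffices to vary one coordinate. With $\phi(u)=-\ln u$, we get $t(1,y)=1/\ln y-1/(y-1)$, which tends to $0$ as $y\to\infty$. ∎

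## 5 Tight Classes

### 5.1 Above the threshold

**Proof of Theorem 1(a):** The permutations of $(a_1,\dots,a_k)$ have cost zero. Conversely, let $\mu$ be a local minimum. Let $V$ be a vertex of $\mathcal P$ that is optimal for $\mu$, numbered as in Lemma 1. Then $\mu$ is a local minimum of $Q(V,\cdot)$, so each $\mu_h$ is the representative of column $h$. For the cosine distance, this representative exists because $\alpha_h>\beta_h$. It suffices to show that $V$ is diagonal.

Otherwise some root $j_0$ has a child. Build a path $j_0,j_1,\dots,j_r$ to a leaf by always choosing the child $j_{i+1}$ of $j_i$ that maximizes $d(a_{j_{i+1}},\mu_{j_i})$. For $i=1,\dots,r$, move a small mass $\delta$ of class $j_i$ from cluster $j_{i-1}$ to cluster $j_i$. Only cluster $j_0$ shrinks, and its size exceeds $1$, so the result is feasible. The cost changes by $\delta$ times
$$-d(a_{j_1},\mu_{j_0})+\sum_{i=1}^{r-1}\Big[d(a_{j_i},\mu_{j_i})-d(a_{j_{i+1}},\mu_{j_i})\Big]+d(a_{j_r},\mu_{j_r}).$$

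The last term is zero, because a leaf cluster contains only its own class. Each bracket is at most zero by Lemma 2, since $\beta_{j_i}\le S<\theta$.

The first term is negative. If it were zero, all children of $j_0$ would be located at $\mu_{j_0}$. Since $\alpha_{j_0}>\beta_{j_0}$, this would force $a_{j_0}=\mu_{j_0}=a_{j_1}$, whereas the locations are distinct. So the cost decreases, contradicting the optimality of $V$. ∎

The proof shows that no vertex other than the true clustering is optimal for its own representatives. Hence, alternately choosing an optimal vertex of $\mathcal P$ and recomputing the representatives reaches the true clustering in finitely many rounds from any start.

### 5.2 Below the threshold

**Proof of Theorem 1(b):** Here $S>\theta$. We first place classes $1,2$ at one point $x$ and classes $3,\dots,k$ at another point $y$, so that the mass at $y$ is $k-2+S$. We find a strict local minimum $\mu^\circ$ with only one representative at $x$.

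If $S\ge1$, take $\mu^\circ=(y,\dots,y,x)$. It has cost zero. Every tuple of cost zero has all its entries in $\{x,y\}$, so $\mu^\circ$ is a strict local minimum.

If $\theta<S<1$, choose $x,y$ with $t(x,y)<S$. Put $z=z_S$, $A=d(y,z)$ and $B=d(x,z)$. This choice and (3) give
$$0<A<B<d(x,y).$$
Take $\mu^\circ=(y,\dots,y,z,x)$, with the following assignment:

- each of the first $k-2$ clusters gets mass $1$ from $y$;
- cluster $k-1$ gets mass $S$ from $y$ and $1-S$ from $x$;
- cluster $k$ gets the remaining mass at $x$.

This assignment is feasible, and its representatives are $\mu^\circ$.

To see that it is the unique optimum for $\mu^\circ$, set $\lambda=(B-A,\dots,B-A,B,0)$. The values of $d(\cdot,\mu^\circ_h)-\lambda_h$ are:

| | $h\le k-2$ | $h=k-1$ | $h=k$ |
|---|---|---|---|
| at $y$ | $A-B<0$ | $A-B<0$ | $d(y,x)>0$ |
| at $x$ | $d(x,y)-B+A>0$ | $0$ | $0$ |

The cost of any assignment is the mass-weighted sum of these values, plus $\sum_h\lambda_h\cdot(\text{size of cluster }h)$. Our assignment minimizes both parts. Any other optimum must do so too. It therefore avoids the positive entries and gives the first $k-1$ clusters size exactly $1$, which determines how the masses at $x$ and $y$ are split.

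A unique optimum of a linear program over a polytope stays optimal under small changes of the costs. So near $\mu^\circ$, the objective is the cost of this fixed assignment, and $\mu^\circ$ is a strict local minimum.

In both cases, take a small compact ball $U$ around $\mu^\circ$ on whose boundary the objective exceeds its value at $\mu^\circ$. Now move the classes slightly, to distinct locations. The objective changes by a uniformly small amount on $U$, so its minimum over $U$ is still attained only in the interior. Throughout $U$, only one representative is near $x$, while two distinct classes are. Hence $F_0>0$ on $U$. ∎

For example, put five points at each of $0$, $10$ and $11$, and use the squared distance with minimum size $3$. No class can fill two clusters. Nevertheless, the clusters $\{0,0,0\}$, $\{0,0,10\}$ and the remaining nine points form a strict local minimum.

Such minima can be far from correct. Take equal classes on the line with the squared distance and $y<x$. Put $\varepsilon=1-b$, and suppose that
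$$\frac1{2k-3}<\varepsilon<\frac1{k-1},$$
which is the range $1/2<S<1$. If $U$ and the perturbation are small, all optimal assignments still give the first $k-1$ clusters the minimum size. On the line, an optimal assignment can be taken to preserve order. It then splits the $h$-th class from the left in proportions $1-h\varepsilon$ and $h\varepsilon$, for each $h<k$. However the clusters are matched to the classes, the misclassified fraction is at least
$$\frac1k\sum_{h=1}^{k-1}\min(h\varepsilon,1-h\varepsilon)\ \ge\ \frac14-O\Big(\frac1k\Big).$$
The inequality follows from $\int_0^c\min(u,1-u)\,du\ge c/4$ for $c\in[1/2,1]$.

## 6 Classes with Spread

In this section $d$ is the squared Euclidean distance. The functions $Q$ and $F_0$ refer to the class means, which need not be distinct. When $\mu$ is fixed, we write $Q(M)$ for $Q(M,\mu)$.

### 6.1 Quantitative descent

**Lemma 4** *Let $S<1/2$, let $\mu$ be arbitrary, and let $V$ be a vertex numbered as in Lemma 1. Put $p_h=\sum_jV_{jh}(a_j-\mu_h)$. Then*
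$$\frac12\sum_h|a_h-\mu_h|^2\ \le\ Q(V)\ \le\ \frac6\gamma\big(Q(V)-F_0(\mu)\big)+\frac{28}{\gamma^2}\|p\|^2 .$$

**Proof:** Put $r_h=|a_h-\mu_h|$ and $q_h=\sum_{j\ne h}V_{jh}|a_j-\mu_h|^2$, so that $Q(V)=\sum_h(\alpha_hr_h^2+q_h)$. The first inequality follows from $\alpha_h\ge1/2$.

By Cauchy–Schwarz, $\alpha_hr_h\le|p_h|+\sqrt{\beta_hq_h}$. Hence, for $0<c<1$,
$$\alpha_hr_h^2\le\frac{2|p_h|^2}{1-c}+\frac{\beta_h}{\alpha_h}\cdot\frac{q_h}{c}.$$
We always have $\beta_h/\alpha_h\le1$, and for non-roots $\beta_h/\alpha_h\le2S=1-\gamma$. Taking $c=1/2$ and $c=1-\gamma/2$ respectively gives
$$\alpha_hr_h^2\le4|p_h|^2+2q_h\quad\text{for all }h, \tag{4}$$
$$\alpha_hr_h^2\le\frac4\gamma|p_h|^2+\Big(1-\frac\gamma2\Big)q_h\quad\text{for non-roots }h. \tag{5}$$

A non-root class $j$ has mass $o_j=n_j-\alpha_j$ in its parent's cluster, and $\beta_j\le o_j<1$. Form $W$ from $V$ by returning mass $\min(o_j,1/2)$ to cluster $j$, for all non-roots $j$ at once. A non-root cluster $h$ gains at least $\beta_h$ and loses at most $\beta_h$. A root keeps its entire class. Thus $W\in\mathcal P$.

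A child of a non-root has $o_j\le S<1/2$, so it is returned completely. A child of a root has at least half of $o_j$ returned. No cluster $h$ receives more than $1/2\le\alpha_h$. Using (5),
$$Q(V)-Q(W)\ \ge\sum_{\text{roots}}\frac{q_h}2+\sum_{\text{non-roots}}(q_h-\alpha_hr_h^2)\ \ge\ \frac\gamma2\sum_hq_h-\frac4\gamma\|p\|^2 .$$
By (4), $Q(V)\le4\|p\|^2+3\sum_hq_h$. Combining these bounds with $Q(W)\ge F_0(\mu)$ gives the second inequality. ∎

### 6.2 Arbitrary classes

For an assignment $\pi$ with matrix $M$, Minkowski's inequality gives $|\sqrt{L(\pi,\mu)}-\sqrt{Q(M,\mu)}|\le\sqrt E$. Every $M\in\mathcal P$ arises from an assignment, so
$$\big|\sqrt{F(\mu)}-\sqrt{F_0(\mu)}\big|\le\sqrt E\qquad\text{for all }\mu. \tag{6}$$

**Proof of Theorem 2:** Suppose $F_0(\nu)>0$, and let $V$ be an optimal vertex for $\nu$. Lemma 4 gives $\|p\|\ge\gamma\sqrt{F_0(\nu)/28}$. Also, for $\ell>0$,
$$F_0\big(\nu+\ell p/\|p\|\big)\le F_0(\nu)-2\ell\|p\|+3\ell^2 .$$
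So a sufficiently short step of length $\ell$ lowers $\sqrt{F_0}$ by more than $\gamma\ell/6$.

Following Ekeland's variational argument [6], let $\nu$ minimize $\sqrt{F_0(\nu)}+\gamma\|\nu-\mu\|/6$ over $\|\nu-\mu\|\le\rho$. If $\nu$ were on the boundary, (6) would give
$$\sqrt{F(\nu)}\le\sqrt{F(\mu)}+2\sqrt E-\gamma\rho/6<\sqrt{F(\mu)},$$
contrary to the hypothesis. So $\nu$ is interior, and the previous paragraph forces $F_0(\nu)=0$. By (6), $F(\mu)\le F(\nu)\le E$. ∎

Inequality (6) also shows that $m^*$ cannot be lowered in Theorems 2 and 3. For $m<m^*$, fix the means and the trap from Theorem 1(b). The same ball is a trap for $F$ whenever $E$ is small enough, for instance for Gaussian classes of small variance. As $E\to0$, its minimizers stay a fixed distance away from its boundary and from all permutations of the means, and their cost stays bounded away from zero.

### 6.3 Log-concave classes

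We use two known properties of log-concave measures. The first is the tail bound $P_j(|\langle x-a_j,u\rangle|>s\sigma)\le e^{1-s}$ for $|u|\le1$ [8]. By a union bound, if the law of $Y$ is at most $k^2P_j$ and $|u_1|,\dots,|u_k|\le1$, then
$$\mathbf E\max_h\langle Y-a_j,u_h\rangle^2\le\tau^2,\qquad\tau=C_0\,\sigma\ln k, \tag{7}$$
for an absolute constant $C_0$. Consequently, for any random index $G$, however it depends on $Y$,
$$\mathbf E\,|\langle Y-a_j,\mu_G-a_j\rangle|\le\tau\big(\mathbf E|\mu_G-a_j|^2\big)^{1/2}. \tag{8}$$

The second is displacement convexity: relative entropy with respect to a log-concave measure is convex along quadratic optimal transport interpolations [11], [1, section 9.4]. It has the following standard consequence.

**Lemma 5** *Let $P$ be a log-concave probability measure, and let $(X,X')$ be a quadratic optimal coupling of two laws bounded by $KP$. For $u\in[0,1]$, the law of $(1-u)X+uX'$ is bounded by $KP$.*

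**Proof:** Work in the affine hull of the support, where $P$ has a density [4] and these couplings are unique. Suppose the interpolated point lies in a set $A$ with probability $q>0$. Conditioned on this event, the coupling is still optimal. Its two marginals have relative entropy at most $\ln(K/q)$, and its interpolant has relative entropy at least $\ln(1/P(A))$. Convexity gives $q\le KP(A)$. ∎

Now assume the hypotheses of Theorem 3. Fix a local minimum $\mu$ and an optimal assignment $\pi$ with matrix $M$. Since $\mu$ is a local minimum of $L(\pi,\cdot)$, each $\mu_h$ is the mean of its cluster.

By Lagrangian duality for the size constraints, there are $\lambda_h\ge0$ that vanish on clusters of size above $1$, such that $\pi$ sends almost every point $x$ only to clusters minimizing
$$c_h(x)=|x-\mu_h|^2-\lambda_h .$$

Let $V$ be a vertex minimizing $\sum_{M_{jh}>0}V_{jh}/M_{jh}$ over the smallest face of $\mathcal P$ that contains $M$. Put $K_j=\max_{h:M_{jh}>0}V_{jh}/M_{jh}\ge1$. Comparison with $M$ gives
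$$\sum_jK_j\le k^2. \tag{9}$$
The vertex $V$ vanishes where $M$ does, and has column sum $1$ where $M$ does. Writing $\Lambda(W)=\sum_{j,h}\lambda_hW_{jh}$, we therefore have
$$\Lambda(V)=\Lambda(M)\le\Lambda(W)\qquad\text{for all }W\in\mathcal P. \tag{10}$$

For each class $j$, define two random point–label pairs, suppressing $j$ in the notation:

- $(X,H)$ has law $\pi_{jh}(dx)/n_j$;
- $(X',H')$ has law $(V_{jh}/M_{jh})\,\pi_{jh}(dx)/n_j$.

The law of $X$ is $P_j$, and that of $X'$ is at most $K_jP_j$. In both pairs, the label minimizes $c_h$ at the point.

**Lemma 6** *Both $\sqrt{Q(M)}$ and $\sqrt{Q(V)}$ are at most $\sqrt{F_0(\mu)}+3\tau\sqrt k$.*

**Proof:** Let $W$ attain $F_0(\mu)$. For class $j$, draw an independent label $G$ with probabilities $W_{jh}/n_j$. Then $c_{H'}(X')\le c_G(X')$. Expand both squares around $a_j$, take expectations, multiply by $n_j$ and sum over $j$. By (8), (10) and Cauchy–Schwarz,
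$$Q(V)-Q(W)\le2\tau\sqrt N\big(\sqrt{Q(V)}+\sqrt{Q(W)}\big).$$
Since $N\le3k/2$, the claim for $V$ follows. The same argument with $(X,H)$ applies to $M$. ∎

The main step is to change the class–cluster masses by $t(V-M)$ at a cost of order $t^2$. We do this by sliding labels along transport segments.

**Lemma 7** *With $p$ as in Lemma 4, $\|p\|^2\le C_1k^2\tau\big(\sqrt{Q(V)}+\tau\sqrt k\big)$ for an absolute constant $C_1$.*

**Proof:** For each class, couple $X$ and $X'$ optimally, keeping their labels. For small $t>0$, put $\ell=\ell_j=\lfloor1/(tK_j)\rfloor$ and
$$X_i=X+\frac i\ell(X'-X),\qquad i=0,\dots,\ell .$$
Set $H_0=H$ and $H_\ell=H'$. For $0<i<\ell$, draw $H_i$ with the probabilities that $\pi$ uses for a point of class $j$ at $X_i$. Regard $\pi_j=(\pi_{jh})_h$ as a measure on point–label pairs. By Lemma 5, each $(X_i,H_i)$ has law at most $K_j\pi_j/n_j$.

Define
$$\pi^t_j=\pi_j+t\,n_j\sum_{i=0}^{\ell-1}\Big[\operatorname{Law}(X_i,H_{i+1})-\operatorname{Law}(X_i,H_i)\Big].$$
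This measure is nonnegative because $t\ell K_j\le1$. Its point marginal is unchanged, and its label marginal telescopes. So $\pi^t$ is a feasible assignment with matrix $M+t(V-M)$.

*Change in cost.* By (10), we may compute the change using $c_h$ in place of squared distances. The difference $c_{H_{i+1}}-c_{H_i}$ is affine and is at most zero at $X_{i+1}$. Hence
$$c_{H_{i+1}}(X_i)-c_{H_i}(X_i)\le\frac2\ell\,\langle\mu_{H_{i+1}}-\mu_{H_i},X'-X\rangle .$$
The right side telescopes over $i$. For small $t$ we have $1/\ell_j\le2tK_j$, so
$$L(\pi^t,\mu)-F(\mu)\le4t^2\sum_jK_jn_j\,\mathbf E\,|\langle\mu_{H'}-\mu_H,X'-X\rangle| .$$
Center all four vectors at $a_j$ and apply (8). The expectation is at most $2\tau(\sqrt{Q(V)}+\sqrt{Q(M)})/\sqrt{n_j}$. By (9), Lemma 6 and $n_j<3/2$,
$$L(\pi^t,\mu)-F(\mu)\le C_2\,t^2k^2\tau\big(\sqrt{Q(V)}+\tau\sqrt k\big) \tag{11}$$
for an absolute constant $C_2$.

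*Change in the means.* Put $v_h=\sum_j\int(x-\mu_h)\,\pi^t_{jh}(dx)$. Let $f_h$ be the fraction of indices $1\le i\le\ell$ with $H_i=h$, so that $\sum_hf_h=1$. Since $\mu_h$ is the mean of cluster $h$ under $\pi$, summation by parts gives
$$\frac{v_h}t=\sum_jn_j\,\mathbf E\Big[(X'-\mu_h)\mathbf 1_{H'=h}-(X-\mu_h)\mathbf 1_{H=h}-(X'-X)f_h\Big].$$
For the same reason, the middle terms sum to zero. Therefore
$$\frac{v_h}t-p_h=\sum_jn_j\,\mathbf E\Big[(X'-a_j)\mathbf 1_{H'=h}-(X'-X)f_h\Big].$$
Pairing with an arbitrary unit $k$-tuple and using (7), we obtain
$$\|v/t-p\|\le3N\tau\le5k\tau. \tag{12}$$

*Local minimality.* All cluster sizes are less than $3$, so
$$F(\mu+v/3)\le L(\pi^t,\mu+v/3)\le L(\pi^t,\mu)-\|v\|^2/3 .$$
By (12), $v\to0$ as $t\to0$. For small $t$, the left side is therefore at least $F(\mu)$. Thus $\|v\|^2/3$ is at most the right side of (11), and (12) gives the claim. ∎

**Proof of Theorem 3:** Put $R=\sqrt{Q(V)}$. By Lemma 6, $Q(V)-F_0(\mu)\le6\tau\sqrt k\,R$. Lemmas 4 and 7 then give
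$$R^2\le\frac{36}\gamma\tau\sqrt k\,R+\frac{28C_1}{\gamma^2}k^2\tau\big(R+\tau\sqrt k\big).$$
Either $R\le\tau\sqrt k$, or we may replace $R+\tau\sqrt k$ by $2R$ and divide by $R$. In both cases $R=O(\gamma^{-2}k^2\tau)$. The first inequality of Lemma 4 completes the proof. ∎

## 7 Conclusion

A minimum cluster size does remove bad local minima, but a guarantee for every placement of the classes needs a strong constraint. For tight classes, the $k-2$ largest together may exceed the minimum size by only a fraction $\theta$ of one minimum-size cluster. With equal classes, no fixed balancing fraction $b<1$ works for all $k$. For the Itakura–Saito divergence, no $b<1$ works for any $k\ge3$.

These results concern the objective with optimal assignments. The `refine` procedure of [2] only makes moves that benefit every point moved, and it can stop earlier. For example, take $b=1$ and three equal tight classes at the vertices of a nearly equilateral scalene triangle. Give the midpoint of each side half of both adjacent classes. Points then want to move only toward shorter sides, so the potential assignment graph has no cycle and `refine` stops. By Theorem 1, this solution is not a local minimum of $F_0$.

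We have not treated the boundary case $m=m^*$, or the case $m>n_1$ in which the true clustering is infeasible. The factor $k^2\ln k$ in Theorem 3 is not claimed to be optimal, and extending Theorems 2 and 3 to other distances remains open.
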